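# The number of function evaluations needed for nonsmooth local optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A black-box function $f$ on $\mathbb R^n$ is assumed to be $L$-Lipschitz, with $f(0)-\inf f\le\Delta$. The task is to get within distance $\delta$ of a point at which no direction descends faster than $\epsilon$. Put $\kappa=L/\epsilon$ and $R=\Delta/(\epsilon\delta)$. For $n\ge3$, $\kappa\ge256$ and $64\le R\le\exp(\kappa^{1/8})$, the best randomized method is shown to need $\kappa^{n-1}(1+\log R/\log\kappa)$ evaluations, up to factors depending only on $n$. This is the cost of $1+\log R/\log\kappa$ global optimizations in $n-1$ variables. The bound is attained by a direct search which combines random perturbations with local searches. It is not lowered by supplying derivatives, or by accepting Clarke stationarity. For large $\kappa$, deterministic methods using function values need at least of order $\kappa^{n-1}\log R$ evaluations. For $n=2$, and for larger $R$, the cost is determined up to a power of $\log R$.

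**Contents**

1. Introduction
2. Connections with global optimization
3. Traps
4. The algorithm
5. Convergence
6. Discussion and conclusion

## 1 Introduction

Consider the local solution of
$$\min f(x)\quad\text{over }x\in\mathbb R^n, \tag{1}$$
where all that is known about $f$ is that it is $L$-Lipschitz in the Euclidean norm and that $f(0)-\inf f\le\Delta$. A point $x^*$ is called *$\epsilon$-stationary* if
$$\liminf_{y\to x^*}\frac{f(y)-f(x^*)}{\|y-x^*\|}\ge-\epsilon . \tag{2}$$
It is *Clarke $\epsilon$-stationary* if the Clarke derivative [4] satisfies $f^\circ(x^*;v)\ge-\epsilon\|v\|$ for all $v$. The second condition is weaker, and allows steep descent directions to exist. A *solution* is any point within distance $\delta$ of an $\epsilon$-stationary point.

After scaling, the problem depends only on $n$ and the ratios $\kappa$ and $R$. We write
$$\kappa=\frac L\epsilon,\qquad R=\frac{\Delta}{\epsilon\delta},\qquad \ell=1+\frac{\log R}{\log\kappa}.$$
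**Throughout, $n\ge2$, $\kappa\ge256$ and $R\ge64$.** Let $Q$ be the least number of evaluations with which a randomized method can return a solution with probability at least $2/3$ for every such $f$. Let $Q_{\rm det}$ be the corresponding number for deterministic methods. Only evaluations of $f$ are counted.

Mesh adaptive direct search [2] yields Clarke stationarity in the limit. Price, Reale and Robertson [15] sought to exclude descent directions instead. They showed that finding a descent direction at a given point can encode a global optimization problem in $n-1$ variables. This led them to alternate random perturbations with local searches. They proved almost sure convergence, without a rate, and found the perturbations to be important numerically.

Three questions arise. Can a method which is free to go anywhere avoid these global problems? If not, how many must it solve? Is the randomness needed?

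Minimizing an $L$-Lipschitz function on the unit cube in $\mathbb R^{n-1}$ to accuracy $\epsilon$ takes of order $\kappa^{n-1}$ evaluations [12]. Repeated descent steps of length $\delta$ may require of order $R$ such minimizations. This article shows that the true number is of order $\ell$. Precisely, there are absolute constants $c,C>0$ such that
$$c^n\kappa^{n-1}\ell\le Q\le C^n\kappa^{n-1}\ell\qquad\text{when } n\ge3\text{ and }R\le\exp(\kappa^{1/8}). \tag{3}$$
Thus, if $n\ge3$ and $R$ is at most a fixed power of $\kappa$, the whole local problem costs only a constant times as much as one descent step. The lower bound needs neither restriction in (3). Deterministic methods need at least of order $\kappa^{n-1}\log R$ evaluations when $\kappa$ is large, and so they cannot attain (3) when $R$ is also large.

The closest earlier lower bound is that of Kornowski and Shamir [10], extended in [9]. For constant $\epsilon$ and $\delta$ they showed that exponentially many queries in $n$ are needed to get near a Clarke $\epsilon$-stationary point, and they compared this with exhaustive grid search. Their theorem does not determine the dependence on $\epsilon$ or $\delta$. The still weaker goal of Goldstein stationarity can be reached at a cost polynomial in $\kappa$ and nearly linear in $R$ [18, 5]; see [8] for lower bounds in unrestricted dimension. A factor $\epsilon^{1-n}$ arises from random polling in [14]. For smooth functions the fixed dimension question goes back to Vavasis [17], with later advances in [3, 7, 13].

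Several ideas are borrowed from these works and others.

- A narrow channel leaving a point which cannot be located exactly is the device of [10]. Here the channel is given the extremal width, and the construction is nested.
- Adversaries which postpone the choice of a local minimizer appear in [11, 13].
- Trapping is used in [3, 7], and conical penalties are due to Ekeland [6].
- Descent from the best of many random points was analysed by Aldous [1]. For smooth functions, Ou, Paudice and Wang [13] follow such sampling by a short gradient descent, and then explore a component of low grid points. Our local search is a Lipschitz form of that exploration.

The main new feature of the algorithm is a recursion across length scales which needs only of order $\ell$ descent steps in total.

Section 2 proves the lower bounds. Section 3 introduces traps, Section 4 gives the algorithm, and Section 5 bounds its cost and proves (3). In all proofs $f$ is scaled so that $L=1$ and $\epsilon=1/\kappa$. Open and closed Euclidean balls are written $B(x,r)$ and $\bar B(x,r)$.

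## 2 Connections with global optimization

This section shows that global problems in $n-1$ variables cannot be avoided. We set $a=2\epsilon\le1/128$, and use two elementary facts.

First, if $v\neq0$ and $\|v-v'\|\le t\|v\|$ with $t<1$, then the angle between $v$ and $v'$ is at most $\arcsin t$. Second, for a fixed $v\ne0$ and a uniformly random unit vector $w$,
$$\Pr\{\text{angle}(v,w)\le\theta\}\le\tfrac12\sin^{n-1}\theta,\qquad 0\le\theta\le\pi/2. \tag{4}$$
Indeed, the cap has area $\int_{\|y\|\le\sin\theta}(1-\|y\|^2)^{-1/2}dy$, with $y\in\mathbb R^{n-1}$. The substitution $y=z\sin\theta$ bounds this by $\sin^{n-1}\theta$ times the area of a hemisphere.

### 2.1 A hidden descent step

A *local query* at $x$ returns the germ of $f$ at $x$. It therefore reveals the value, the subdifferential and any derivatives which exist. Methods are assumed measurable. To show that a randomized method fails on some $f$, it suffices to fix its seed and show that it fails on average for a random $f$.

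**Lemma 1** *Let $T=\lfloor(9a)^{1-n}/8\rfloor$. There are a random $1$-Lipschitz function $H$ and a random point $q$, with $\|q\|\le0.52$, having the following properties.*

*(a) $H(x)=a\|x\|$ for $\|x\|\ge3/4$, and $H(x)=H(q)+a\|x-q\|$ on $\bar B(q,a)$.*

*(b) $H(0)\le a/60$ and $-0.51a\le H(q)=\min H<0$.*

*(c) The only Clarke $\epsilon$-stationary point of $H$ is $q$.*

*(d) A deterministic method making $T$ local queries has probability at most $1/8$ of placing one in $\bar B(q,a)$. It has probability at most $5/32$ of returning a point within $1/32$ of $q$.*

**Proof:** Note that $T\ge1$. The vertex of the cone $a\|x\|$ is first moved to a hidden position.

Fix a $C^1$ function $\chi:\mathbb R^n\to[0,1]$ which equals $1$ on $\bar B(0,1/2)$, vanishes outside $B(0,1)$, and has $\|\nabla\chi\|\le3$. Put
$$r_1=\tfrac12,\qquad s_t=\frac{r_t}{30T},\qquad r_{t+1}=\frac{s_t}{16T}.$$
For $1\le t\le T$ draw $u_t$ independently and uniformly from $B(0,s_t)$. Let $c_0=0$, $c_t=c_{t-1}+u_t$ and $p=c_T$. Define
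$$\phi_t(x)=\sum_{j=1}^t\chi\Big(\frac{x-c_{j-1}}{r_j}\Big)u_j,\qquad g_t(x)=a\|x-\phi_t(x)\|,\qquad g=g_T .$$
The balls $E_t=\bar B(c_t,r_{t+1})$ satisfy $E_t\subset B(c_{t-1},r_t/2)\subset E_{t-1}$. Hence $g=g_t$ outside $E_t$, and $\phi_T(p)=p$. Also $\|\phi_T\|\le1/60$, and $\phi_T$ has Lipschitz constant at most $1/10$.

Write $x-\phi_T(x)=v+e$, where $v=x-p$ and $\|e\|\le\|v\|/10$. For $x\ne p$ the function $g$ is $C^1$ near $x$, and
$$0.9a\|v\|\le g(x)\le1.1a\|v\|,\qquad g'(x;-v)\le-a\Big(\|v+e\|-\|e\|-\tfrac1{10}\|v\|\Big)\le-0.7a\|v\|. \tag{5}$$

A channel is now cut from $p$. Draw an independent uniform unit vector $w$ and put $q=p+w/2$. Let $\mathcal C$ be the convex hull of $p$ and $\bar B(q,a)$, and set
$$\nu(x)=a\|x-q\|-\frac a2-ar_{T+1}+\frac12\operatorname{dist}(x,\mathcal C),\qquad H=\min\{g,\nu\}.$$
Both $g$ and $\nu$ are $1$-Lipschitz, $\nu$ is convex, and $\nu(p)<0=g(p)$. On the closed set $S=\{\nu\le g\}$,
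$$\tfrac12\operatorname{dist}(x,\mathcal C)\le g(x)-a\|x-q\|+\frac a2+ar_{T+1}. \tag{6}$$
Since $g(x)\le a\|x\|+a/60$, $\|q\|\le0.52$ and $r_{T+1}\le1/960$, the right side is at most $1.1a$. Thus $S\subset B(0,3/4)$. On $\bar B(q,a)$ we have $\nu<0\le g$. Parts (a) and (b) follow.

For (c), let $x\ne q$. There are three cases.

- If $\nu(x)<g(x)$, convexity gives $H^\circ(x;q-x)\le\nu(q)-\nu(x)\le-a\|q-x\|$.
- If $g(x)<\nu(x)$, then $x\ne p$, and (5) gives $H^\circ(x;p-x)\le-0.7a\|p-x\|$.
- If $g(x)=\nu(x)$, then $x\ne p$ and $\nu^\circ(x;p-x)\le\nu(p)-\nu(x)<-g(x)\le-0.9a\|p-x\|$. An increment of $H$ is at most the larger of the increments of $g$ and $\nu$. So again $H^\circ(x;p-x)\le-0.7a\|p-x\|$.

Since $0.7a>\epsilon$, this proves (c).

For (d), consider an artificial run in which the $t$th query $x_t$ is answered using $g_t$. Then $x_t$ depends only on $u_1,\dots,u_{t-1}$, so
$$\Pr\{x_t\in E_t\}\le(r_{t+1}/s_t)^n\le1/(16T).$$
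If $x\in S\setminus E_T$, then (5), (6) and $\|x-q\|\ge\frac12-\|x-p\|$ give $\operatorname{dist}(x,\mathcal C)\le7a\|x-p\|$. The set $\mathcal C$ lies in the cone with vertex $p$, axis $w$ and half angle $\arcsin2a$. Hence the angle between $x-p$ and $w$ is at most $\arcsin2a+\arcsin7a$, an acute angle whose sine is at most $9a$. The artificial run and $p$ are independent of $w$, so (4) gives
$$\Pr\{x_t\in S\setminus E_T\}\le\tfrac12(9a)^{n-1}\le1/(16T).$$

With probability at least $7/8$, therefore, $x_t\notin E_t\cup S$ for every $t$. In that event $H=g_t$ near each $x_t$. The true run then coincides with the artificial one, and misses $S\supset\bar B(q,a)$.

Finally, the output $z$ of the artificial run is independent of $w$. If $\|z-q\|\le1/32$, the angle between $z-p$ and $w$ is at most $\arcsin(1/16)$. By (4) this has probability at most $1/32$. ♠

### 2.2 Nested descent steps

The channel ends in a small copy of the original cone, so the construction can be repeated.

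**Theorem 2** *Suppose that, for every admissible $f$, a randomized method using at most $N$ local queries returns a point within $\delta$ of a Clarke $\epsilon$-stationary point with probability at least $2/3$. Then*
$$N\ge\frac{\ell}{80}\Big(\frac\kappa{18}\Big)^{n-1}.$$
*In particular this is a lower bound for $Q$.*

**Proof:** Let $\rho_i=a^i\Delta/a=a^iR\delta/2$. Put $q_0=0$ and $f_0(x)=a\|x\|$. Take independent copies $H_1,H_2,\dots$ of $H$.

Given $f_{i-1}$ and $q_{i-1}$, let $f_i=f_{i-1}$ outside $D_{i-1}=\bar B(q_{i-1},\rho_{i-1})$. On that ball put
$$f_i(x)=f_{i-1}(q_{i-1})+\rho_{i-1}H_i\big((x-q_{i-1})/\rho_{i-1}\big).$$
Let $q_i$ be the point corresponding to the minimizer of $H_i$.

By induction and Lemma 1, the balls $D_i$ are nested and $f_i$ is a cone of slope $a$ on $D_i$. Moreover $f_i$ is $1$-Lipschitz, and its minimizer $q_i$ is its only Clarke $\epsilon$-stationary point. Each $f_i$ is admissible, because
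$$f_i(0)-\inf f_i\le a\rho_0\Big(\frac1{60}+\frac{0.51}{1-a}\Big)\le\Delta .$$

Since $\delta\le\rho_0/32$, applying Lemma 1(d) to $f_1$ shows that $N>T$.

Next let $k=\lfloor\log(R/2)/\log(\kappa/2)\rfloor$, so that $\rho_k\ge\delta$, and suppose $k\ge1$. Fix the seed and run the method on $f_k$. Regard its output as query $N+1$, repeated thereafter. Let $\tau_0=1$. For $i\ge1$ let $\tau_i$ be the index of the first query in $D_i$, or $\infty$ if there is none. Success implies $\tau_k\le N+1$. Call stage $i$ *short* if $\tau_i<\tau_{i-1}+T$.

Condition on $H_1,\dots,H_{i-1}$. As $f_k=f_{i-1}$ outside $D_{i-1}$, this determines $\tau_{i-1}$ and the run up to the choice of query $\tau_{i-1}$. From there, the run on $f_i$ is a deterministic method making local queries to $H_i$. It agrees with the run on $f_k$ until $D_i$ is entered. By Lemma 1(d), stage $i$ is short with probability at most $1/8$.

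Markov's inequality now shows that, with probability at least $3/4$, fewer than $k/2$ stages are short. In that event $\tau_k>1+kT/2$. Hence $N>kT/2$.

Averaging the two bounds gives $N>T(k+2)/4$, which also holds if $k=0$. Finally $T\ge(\kappa/18)^{n-1}/16$, and $R\ge64$ gives $k+2\ge5\ell/6$. ♠

### 2.3 Methods without random elements

In Theorem 2 a new global problem appears each time the length scale falls by a factor of about $\kappa$. Against a deterministic method a constant factor is enough.

**Theorem 3** *Let $\lambda=1/(50n3^{n-1})$ and $\kappa\ge16/\lambda$. Then*
$$Q_{\rm det}\ge\Big(\frac{\lambda\kappa}{16}\Big)^{n-1}\frac{\log R}{4\log(1/\lambda)}.$$

**Proof:** For a set $A$ containing a point $p$, define
$$d(x;A,p)=\inf\{\|x-y\|+a|\Gamma| : \Gamma\text{ is a polygonal path in }A\text{ from some }y\text{ to }p\},$$
where $|\Gamma|$ is the length of $\Gamma$. This function is $1$-Lipschitz, non-negative, and zero at $p$.

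It has no $\epsilon$-stationary point $x\ne p$. To see this, take $0<t<\|x-p\|$ and a route, consisting of $[x,y]$ followed by $\Gamma$, whose cost is within $at/4$ of the infimum. At the first point $x'$ of the route at distance $t$ from $x$, the remaining cost has fallen by at least $at$. Thus $d(x')\le d(x)-3at/4$, and $3a/4>\epsilon$.

*The adversary.* Put
$$T=\lfloor(\lambda/(8a))^{n-1}\rfloor,\qquad s_i=\lambda^i\frac{\Delta}{2a},\qquad k=1+\Big\lfloor\frac{\log(R/8)}{\log(1/\lambda)}\Big\rfloor .$$
Then $8a\le\lambda$ and $s_{k-1}\ge2\delta$, and $kT$ is at least the claimed bound. Suppose a method uses $kT$ evaluations, and split them into consecutive lists $X_0,\dots,X_{k-1}$ of length $T$.

Start with $p_0=0$, $b_0=0$, $O_0=\emptyset$ and $A_0=\mathbb R^n$. The list $X_i$ is answered using
$$f_i=\min_{j\le i}\nu_j,\qquad\text{where }\nu_j=b_j+d(\,\cdot\,;A_j,p_j).$$
Then, with $K_i=O_i\cup X_i$, a point $p_{i+1}\in B(p_i,s_i)$ is chosen so that
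$$\bar B(y,4a\|y-p_i\|)\cap K_i=\emptyset\quad\text{for all }y\in[p_i,p_{i+1}],\ y\ne p_i. \tag{7}$$
Its existence is shown below. Finally set
$$O_{i+1}=\{y:\operatorname{dist}(y,K_i)<4as_i\},\qquad A_{i+1}=(\mathbb R^n\setminus O_{i+1})\cup[p_i,p_{i+1}],$$
and $b_{i+1}=b_i-a\|p_{i+1}-p_i\|$. The sets $K_i$ increase, and (7) gives $A_{i+1}\subset A_i$.

The function $f_k$ is admissible, since $f_k(0)\le0$ and $f_k\ge b_k\ge-2as_0=-\Delta$. Its only $\epsilon$-stationary point is $p_k$. Indeed, let $x$ be one, and take the largest $i$ with $\nu_i(x)=f_k(x)$. Then $x$ is $\epsilon$-stationary for $\nu_i$, so $x=p_i$. If $i<k$, then $\nu_{i+1}(p_i)\le b_i=\nu_i(p_i)$, contradicting the choice of $i$.

*The answers are values of $f_k$.* It suffices to show that $\nu_{i+1}\ge\nu_i$ on $K_i$. Let $x\in K_i$, and let $\Gamma$ be a path in $A_{i+1}$ from $y$ to $p_{i+1}$.

- If $y\notin O_{i+1}$, put $t=s_i$ and let $\Gamma'$ be $\Gamma$ followed by $[p_{i+1},p_i]$.
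- Otherwise $y\in[p_i,p_{i+1}]$. Put $t=\|y-p_i\|$ and $\Gamma'=[y,p_i]$.

In both cases $\Gamma'\subset A_i$, and
$$\operatorname{dist}(y,K_i)\ge4at,\qquad b_i+a|\Gamma'|\le b_{i+1}+a|\Gamma|+2at .$$
Prolong $\Gamma'$ from $y$ towards $x$ by a length $4at$. Since $O_i$ is open, the path remains in $A_i$. Hence
$$\nu_i(x)\le b_i+a|\Gamma'|+\|x-y\|-(1-a)4at\le b_{i+1}+a|\Gamma|+\|x-y\|.$$
Taking the infimum over $\Gamma$ gives $\nu_i(x)\le\nu_{i+1}(x)$.

*The choice of $p_{i+1}$.* Give each entry $x$ of $X_j$ the radius $e_x=8as_j$. At stage $i$, call the entries of $X_0,\dots,X_{i-1}$ *old*. The balls $B(x,e_x)$ about old entries cover $O_i$. Call an old entry *near* if $\|x-p_i\|\le e_x+2s_i$. We maintain
$$\Phi_i:=\sum_{x\text{ near}}\Big(\frac{e_x}{\|x-p_i\|}\Big)^{n-1}\le\lambda^{n-1}, \tag{8}$$
which is trivial for $i=0$. By (8), each near entry has $e_x\le\lambda\|x-p_i\|$, and therefore $\|x-p_i\|\le3s_i$ and $e_x\le3\lambda s_i$.

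Draw $p_{i+1}$ uniformly from $B(p_i,s_i)$. The ball about an old entry $x$ can violate (7) only if $x$ is near and lies within $2e_x$ of the segment. An entry $x$ of $X_i$ can do so only if $x\neq p_i$ and $x-p_i$ makes an angle at most $\arcsin4a$ with the segment. By (4), the probability that (7) fails is at most
$$2^{n-1}\Phi_i+T(4a)^{n-1}\le3\lambda\le1/100 .$$

An entry which is near at stage $i+1$ either belongs to $X_i$ or was near at stage $i$. In both cases it lies within $5\lambda s_i$ of $p_{i+1}$. Integration in polar coordinates bounds its expected contribution to $\Phi_{i+1}$ by $5n\lambda(e_x/s_i)^{n-1}$. Therefore
$$\mathrm E\,\Phi_{i+1}\le5n\lambda\big(3^{n-1}\Phi_i+T(8a)^{n-1}\big)\le\lambda^{n-1}/5,$$
and (8) fails at stage $i+1$ with probability at most $1/5$.

When $i=k-1$ the method's output is already determined. The point $p_k$ lies within $\delta$ of it with probability at most $(\delta/s_{k-1})^n\le1/4$. The three probabilities sum to less than one. So the points $p_i$ can be chosen in such a way that the output is not a solution for $f_k$. ♠

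## 3 Traps

The methods below work with functions $F=f+P$, where $P$ is a known sum of penalties of the form $\sigma\|\cdot-x\|$. The slopes of these penalties always sum to at most $\epsilon$. Thus $F$ is $2$-Lipschitz, and **every local minimizer of $F$ is $\epsilon$-stationary for $f$.**

A *trap* is a triple $(F,U,x)$ in which $U$ is open, $x\in U$, and $F>F(x)$ on $\partial U$. The choice $U=\mathbb R^n$ is allowed. Three properties are immediate.

- (T1) If $y\in U$ and $F(y)\le F(x)$, then $(F,U,y)$ is a trap.
- (T2) If $\sigma\ge0$, then $(F+\sigma\|\cdot-x\|,U,x)$ is a trap.
- (T3) A connected set which meets $U$, and on which $F\le F(x)$, lies in $U$.

A bounded trap contains a local minimizer of $F$. Shrinking a box by parallel cuts, in the manner of [3, 7], gives a first upper bound.

**Proposition 4** *$Q\le Q_{\rm det}\le C_n\kappa^{n-1}(\log R)^n$, where $C_n$ depends only on $n$.*

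**Proof:** Start with the trap given by $F=f+\frac\epsilon2\|\cdot\|$, $U=(-3\Delta/\epsilon,3\Delta/\epsilon)^n$ and $x=0$. Put $k=n\lceil\log_{3/2}(6\sqrt nR)\rceil$ and $\sigma=\epsilon/(2k)$, and repeat the following step $k$ times.

Let $w$ be the length of a longest side of $U$, and take the two cross sections which divide that side into thirds. Evaluate $F$ on a grid in these sections, so that each of their points is less than $\sigma w/12$ from a grid point. Let $x'$ be the lowest of $x$ and the grid points. Then $F>F(x')-\sigma w/6$ on both sections.

One section is at distance at least $w/6$ from $x'$, and leaves $x'$ in a box $U'$ whose corresponding side is $2w/3$. Hence $(F+\sigma\|\cdot-x'\|,U',x')$ is a trap, and it replaces the previous one.

The final box has diameter at most $\delta$, so the final $x$ is a solution. For fixed $n$, each step takes $O(\sigma^{1-n})$ evaluations. ♠

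This method solves a global problem at every length scale, and its accuracy must increase with the number of scales. The next method solves global problems only at the finest scale.

## 4 The algorithm

Let $m\ge2$ be a real parameter, and let $k$ be the least integer with $m^k>4R$. Define
$$\sigma=\frac\epsilon{2k},\qquad\gamma_j=\frac{m^j\epsilon\delta}4,\qquad r_j=\frac{\gamma_j}\sigma,\qquad h_j=\frac{\gamma_{j-1}}4,\qquad W=(160mk\kappa)^{n/2}. \tag{9}$$

Algorithm 1 lists a recursive procedure. At level $j$ it looks for a decrease of $\gamma_j$. It either *returns* a point giving that decrease, or *halts* the whole computation with an output. The method consists of evaluating $f(0)$ and calling $\mathrm{Search}_k(f,\mathbb R^n,0)$.

---

**Algorithm 1** $\ \mathrm{Search}_j(F,U,x)$

I. If $j=0$, perform the poll of Section 4.1, which either returns or halts. Otherwise set $G=F+\sigma\|\cdot-x\|$.

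II. Draw $\lfloor W\rfloor$ points independently and uniformly from $B(x,2r_j)$. Among $x$ and the drawn points lying in $U$, let $\hat x$ have the least value of $G$.

III. Call $\mathrm{Search}_{j-1}(G,U,\hat x)$. If it returns, let $y$ be the returned point.

IV. Run the local search of Section 4.2 on $G$ from $y$, with mesh size $h_j$. As soon as it accepts a point $z$ with $\|z-x\|\ge r_j$, return $z$. This includes the case $z=y$.

V. Otherwise the local search ends with a set $V$ and a point $x'$. Call $\mathrm{Search}_{j-1}(G,V,x')$.

---

Step II makes the region below $\hat x$ small in volume. Step III finds a point well below $\hat x$, which ensures that the local search stays inside that small region. The local search then either travels far, giving a large decrease, or closes off a shallow trap.

### 4.1 The poll

A set is *$t$-separated* if distinct members are at least $t$ apart. The poll evaluates $F$ on a maximal $(\epsilon\delta/8)$-separated subset $Y$ of $U\cap\partial B(x,\delta)$. If some $y\in Y$ has $F(y)\le F(x)-\gamma_0$, it returns $y$. Otherwise it halts with output $x$. The set $U$ is always $\mathbb R^n$ or a known finite union of balls, so choosing $Y$ takes no evaluations.

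**Lemma 5** *The poll uses at most $2n(17\kappa)^{n-1}$ evaluations. Suppose that $(F,U,x)$ is a trap whose penalty slopes sum to at most $\epsilon/2$. If the poll halts, then*
$$F>F(x)-\epsilon\delta/2\quad\text{on }U\cap\partial B(x,\delta). \tag{10}$$
*For any such trap, (10) implies that $x$ is a solution.*

**Proof:** The open balls of radius $\epsilon\delta/16$ about the points of $Y$ are disjoint, and lie in the shell with radii $\delta(1\pm\epsilon/16)$. Comparing volumes gives $|Y|\le2n(1+16\kappa)^{n-1}$.

Each point of $U\cap\partial B(x,\delta)$ is within $\epsilon\delta/8$ of $Y$. As $F$ is $2$-Lipschitz, halting implies (10).

Given (10), the function $F+\frac\epsilon2\|\cdot-x\|$ exceeds its value at $x$ on the whole boundary of $U\cap B(x,\delta)$. It therefore has a local minimizer in that set, and this point is $\epsilon$-stationary for $f$. ♠

### 4.2 The local search

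Given $G$, $y$ and $h$, let $\Lambda$ be a maximal $h$-separated subset of $\mathbb R^n$ containing $y$. It is obtained by scaling and translating one fixed set. The balls $B(z,h)$, $z\in\Lambda$, cover $\mathbb R^n$, and the balls $B(z,h/2)$ are disjoint. Two points of $\Lambda$ are *neighbours* if they are less than $2h$ apart. Comparing volumes shows that each point has at most $5^n$ neighbours.

---

**Algorithm 2**

1. Accept $y$.
2. Take the earliest accepted point which has not been expanded. Expand it by evaluating $G$ at its neighbours, and accepting each neighbour $z$ with $G(z)\le G(y)+2h$.
3. If an accepted point remains unexpanded, go to step 2.
4. Let $V$ be the union of the balls $B(z,h)$ over accepted $z$, and let $x'$ be the lowest accepted point.

---

**Lemma 6** *At every stage, the union of the balls $B(z,h)$ over accepted $z$ is connected, and $G<G(y)+4h$ on it. If step 4 is reached, then $(G,V,x')$ is a trap and $G>G(x')-2h$ on $V$.*

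**Proof:** The balls about neighbours overlap, which gives connectedness. Both inequalities hold because $G$ is $2$-Lipschitz.

Suppose step 4 is reached, and let $w\in\partial V$. There is an accepted $z$ with $\|w-z\|\le h$. There is also some $z'\in\Lambda$ with $\|w-z'\|<h$, and $z'$ was not accepted because $w\notin V$. Since $z'$ is a neighbour of $z$, it follows that $G(z')>G(y)+2h$. Hence $G(w)>G(y)\ge G(x')$. ♠

## 5 Convergence

Algorithm 1 contains two recursive calls, so it might appear to need $2^k$ polls. The key observation is that the second call can never return.

**Theorem 7** *For every $m\ge2$ and every admissible $f$, each run of the method halts with a solution. It performs at most $k+1$ polls. The expected number of evaluations outside the polls is at most*
$$1+k(k+1)(160mk\kappa)^{n/2}.$$

**Proof:** We prove the following claim by induction on $j$. Let $(F,U,x)$ be a trap whose penalty slopes sum to at most $(k-j)\sigma$. Then $\mathrm{Search}_j(F,U,x)$ either halts with a solution, or returns a point $z\in U$ with $F(z)\le F(x)-\gamma_j$.

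For $j=0$ this follows from Lemma 5, since $k\sigma=\epsilon/2$. Let $j\ge1$. By (T2) and (T1), $(G,U,\hat x)$ is a trap. So step III either halts with a solution, or gives $y\in U$ with $G(y)\le G(\hat x)-4h_j$. In the latter case Lemma 6 and (T3) show that every accepted point $z$ satisfies
$$B(z,h_j)\subset\{w\in U:G(w)<G(\hat x)\}. \tag{11}$$

Only points in $B(x,r_j)$ are expanded, so step IV is finite. If it returns $z$, then $z\in U$ and
$$F(z)\le G(z)-\sigma r_j<G(x)-\gamma_j=F(x)-\gamma_j .$$
Otherwise Lemma 6 gives a trap $(G,V,x')$ with $G>G(x')-\gamma_{j-1}$ throughout $V$. By the induction hypothesis the call in step V cannot return, so it halts with a solution. This proves the claim. Since $\gamma_k>\Delta$, the initial call cannot return either, and the method is correct.

*Counting calls.* Let a *round* be a call at a positive level, charged with the evaluations in its own steps II and IV. A call which returns has not reached step V, and its call in step III has returned. By induction, a returning call at level $j$ involves exactly one poll and $j$ rounds.

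Let $P_j$ and $M_j$ be the largest possible numbers of polls and rounds in any call at level $j$. A second recursive call is made only after the first has returned. Hence
$$P_j\le1+P_{j-1},\qquad M_j\le1+(j-1)+M_{j-1},$$
with $P_0=1$ and $M_0=0$. Thus $P_k\le k+1$ and $M_k\le k(k+1)/2$.

*The cost of a round.* Condition on the history before the round, and let
$$\Omega=\{w\in U\cap B(x,2r_j):G(w)<G(\hat x)\}.$$
Imagine drawing one more uniform point from $B(x,2r_j)$, and give points outside $U$ the value $+\infty$. The extra point lies in $\Omega$ only if it is strictly the lowest of the $\lfloor W\rfloor+1$ draws. By symmetry,
$$\mathrm E\,\mathrm{vol}\,\Omega\le\mathrm{vol}\,B(x,2r_j)/W .$$

Whatever happens in step III, (11) places the disjoint balls of radius $h_j/2$ about the expanded points inside $\Omega$. Since $4r_j/h_j=32mk\kappa$, the expected cost of step IV is at most
$$5^n(4r_j/h_j)^n/W=W .$$
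Step II also costs at most $W$. Summing over the rounds in the order in which they start, and adding one for $f(0)$, completes the proof. ♠

Apart from the polls, the exponent of $\kappa$ is only $n/2$. When $n\ge3$ this leaves room to take $m$ as a power of $\kappa$, which makes $k$ small.

**Theorem 8** *There are absolute constants $c,C>0$ such that, for $n\ge3$, $\kappa\ge256$ and $64\le R\le\exp(\kappa^{1/8})$,*
$$c^n\kappa^{n-1}\Big(1+\frac{\log R}{\log\kappa}\Big)\le Q\le C^n\kappa^{n-1}\Big(1+\frac{\log R}{\log\kappa}\Big).$$
*The same bounds hold if local queries are allowed, if Clarke $\epsilon$-stationarity replaces (2), or both. If in addition $R\ge\kappa\ge800n3^{n-1}$, then $Q_{\rm det}\ge c_nQ\log\kappa$, where $c_n>0$ depends only on $n$.*

**Proof:** The lower bound is Theorem 2. For the upper bound take $m=\kappa^{1/8}\ge2$. Then $k\le3+\log R/\log m$. This gives $k+1\le9\ell$ and, since $\log R\le m$, also $k\le3m$. Therefore
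$$k(160mk\kappa)^{n/2}\le3\cdot480^{n/2}\kappa^{(5n+1)/8}\le3\cdot480^{n/2}\kappa^{n-1},$$
where the last step uses $n\ge3$.

By Theorem 7 and Lemma 5, the expected total cost is at most $C_1^n\kappa^{n-1}\ell$ for an absolute constant $C_1$. Stop the method after three times this number of evaluations. By Markov's inequality it succeeds with probability at least $2/3$.

The upper bound uses only function values and attains (2), while the lower bound allows local queries and Clarke stationarity. So both apply to all the stated variants. The last assertion follows from Theorem 3, because $\ell\le2\log R/\log\kappa$ when $R\ge\kappa$. ♠

This strengthens the lower bound of [10] in two ways. It identifies the base of the exponential as $L/\epsilon$ up to a constant, with exponent exactly $n-1$. It also determines the dependence on $\delta$, in the stated range, by a matching method.

The exponent $n-1$ comes only from the poll, and it falls when descent steps are cheap. The next result covers Lipschitz nonlinear $\ell_1$ and $\ell_\infty$ fitting problems whose residuals have Lipschitz gradients. It uses the following known fact [12, 16]. For fixed $n$, a convex $1$-Lipschitz function on the unit ball can be minimized to accuracy $\eta$ with a number of evaluations polynomial in $\log(1/\eta)$.

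**Corollary 9** *Suppose also that $f+\frac\beta2\|\cdot\|^2$ is convex for a known $\beta>0$, and that $\delta\le\epsilon/(4\beta)$. Then a solution can be found with at most $C_n\kappa^{n/2}(\log R)^{2+n/2}$ evaluations in expectation, where $C_n$ depends only on $n$.*

**Proof:** The penalties are convex, so $\Psi=F+\frac\beta2\|\cdot-x\|^2$ is convex. It is $2$-Lipschitz on $\bar B(x,\delta)$. Replace the poll by a minimization of $\Psi$ on this ball to accuracy $\epsilon\delta/8$, giving a point $y$.

If $\Psi(y)\le F(x)-\gamma_0$, then $F\le\Psi\le F(x)$ on $[x,y]$. So $y\in U$ by (T3), and $y$ is returned. Otherwise $\beta\delta^2/2\le\epsilon\delta/8$ gives (10), and the method halts with $x$.

The proof of Theorem 7 applies unchanged. Take $m=2$, and note that each poll now has cost polynomial in $\log\kappa$. ♠

## 6 Discussion and conclusion

The link between nonsmooth descent and global optimization observed in [15] runs in both directions. Theorem 2 shows that no method can avoid the cost of about $\ell$ global optimizations in $n-1$ variables. For $n\ge3$ and $R\le\exp(\kappa^{1/8})$, Theorem 8 shows that this cost is also enough. The method which attains it takes the lowest of a set of random perturbations and then searches locally. Theorem 3 shows that no deterministic method using function values can do as well when $\kappa$ and $R$ are large.

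These results count evaluations only. The constants have not been optimized, the work of forming meshes and poll sets is ignored, and no numerical efficiency is claimed.

Three gaps remain.

- For $n=2$ the exponents $n/2$ and $n-1$ coincide. Theorem 2 and Proposition 4 place $Q$ between constant multiples of $\kappa\ell$ and $\kappa(\log R)^2$.
- For $R>\exp(\kappa^{1/8})$ the same two results determine $Q$ only up to a power of $\log R$. The loss arises because the penalty slope must be shared among all length scales.
- For large $\kappa$, the deterministic cost lies between constant multiples of $\kappa^{n-1}\log R$ and $\kappa^{n-1}(\log R)^n$. The correct power of the logarithm is not determined here.
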